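# Energy Amplification: Sharp Bounds on the Operator-Relative Energy of Hypergraph Neural Networks without Shared Incidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator-relative energy measures over-smoothing in hypergraph neural networks (HGNNs) against the collapse subspace of the propagation operator. It is defined for every two-stage aggregation, but its guarantees require the two stages to share their incidence weights. We show that without this assumption message passing can *increase* its own energy, and we determine by how much. One explicit operator gives the exact worst case of every linear filter. The factor is $L+1$ for $L$ propagation steps and $(1+\alpha)/(2\alpha)$ for the limit of initial-residual propagation with weight $\alpha$. On a given hypergraph, amplification is governed by the length $c$ of the longest Berge cycle. The worst case is $\Theta(\min\{c,1/\alpha\})$ for the residual limit, and of order $\min\{c,L\}$, up to a factor $\log^2 c$, at depth $L$. The classical sector condition gives only $c^2$ for the residual limit. The improvement rests on a displacement inequality for non-reversible Markov chains that holds in every metric space. Finally, although ReLU never increases the energy, it raises the worst case at depth $L$ from $L+1$ to $\Theta(L^2)$.

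## 1 Introduction

An HGNN layer sends node features to hyperedges and back. Deep stacks of such layers make nodes hard to distinguish, and this *over-smoothing* is usually certified by an energy that shrinks at every layer (Cai & Wang, 2020; Chen et al., 2022). Anonymous (2026) observed that the energy should depend on the propagation operator $P$ and introduced an operator-relative energy $\mathcal E_P$. They proved that it contracts under propagation, and that initial residuals keep its limit between $\alpha^2$ and $1$ times its initial value.

Their definition and their layer allow arbitrary positive weights in the two stages. Their theorems need a *shared-incidence factorization*, which makes the stages adjoint. Edge-dependent vertex weights (Chitra & Raphael, 2019) and separately learned incidence weights generally violate it. The energy then still vanishes exactly on the collapse subspace, but its behavior at finite depth is not covered. We ask: *(1) Can message passing increase its own operator-relative energy, and by how much? (2) Which property of the hypergraph decides this?*

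Table 1 summarizes the answers, which make three contributions. First, we find the optimal constant for every linear filter, including both sides of the initial-residual estimate. Second, we identify the longest Berge cycle as the controlling parameter on each individual hypergraph. Third, we show that nonlinear layers amplify quadratically in depth and no faster.

| Propagation | Shared incidence (Anonymous, 2026) | Arbitrary weights, all hypergraphs | Arbitrary weights, longest Berge cycle $c$ |
|---|---|---|---|
| $L$ linear steps | $\le 1$ | $L+1$ | $\min\{c,L\}$, up to $O(\log^2 c)$ |
| Residual limit, largest ratio | $\le 1$ | $\frac{1+\alpha}{2\alpha}$ | $\Theta(\min\{c,1/\alpha\})$ |
| Residual limit, smallest ratio | $\ge\alpha^2$ | $\left(\frac{\alpha}{2-\alpha}\right)^2$ | the same, given an even Berge cycle |
| $L$ nonexpansive nonlinear layers | $\le 1$ | $\Theta(L^2)$ | open |

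Table 1. Extreme ratios of final to initial energy for operators of spectral radius one.

## 2 Related Work

**Energy decay.** Layerwise contraction is known for symmetric graph operators (Oono & Suzuki, 2019; Cai & Wang, 2020), for HGNN (Chen et al., 2022), and for shared-incidence operators (Anonymous, 2026). Wu et al. (2023) and Zhang et al. (2026) give conditions for eventual collapse under non-symmetric aggregation. Zhang et al. (2022) give sufficient conditions for a two-stage walk to be reversible. These results do not determine how far the energy can rise before it decays.

**Non-reversible Dirichlet forms.** The closest quantitative results come from outside graph learning. Cohen et al. (2018, Lemma 4.4) bound the growth of a symmetrized Eulerian Laplacian when a diagonally dominant block is eliminated. This yields a residual ceiling of order $1/\alpha$, and long directed cycles are the standard example of such growth. A chain composed of cycles of length $O(c)$ satisfies a sector condition (Mathieu, 2006). That condition compares the chain with its symmetrization at a cost of order $c^2$, as in the capacity estimates of Gaudillière & Landim (2014). We obtain the exact constant in $\alpha$ and, for hypergraphs without longer cycles, the optimal order $c$.

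**Tools.** Proposition 4.4 is a non-reversible relative of Markov type 2 (Ball, 1992), which Naor et al. (2006) proved for trees and reversible chains. Its proof starts from the last-exit decomposition of loop-erased walks (Lawler & Limic, 2010). Theorem 4.2 adapts the defect-operator model of a contraction (Sz.-Nagy & Foias, 1970). Its extremal operator is the adjoint of a Brownian shift in the sense of Agler & Stankus (1995).

## 3 Problem Formulation

Let $\mathcal H$ be a connected hypergraph on $n$ nodes. Following Anonymous (2026), a layer is

$$Z^{(l)}=\phi_E\big(AX^{(l)}\Theta_1^{(l)}\big),\qquad X^{(l+1)}=\phi_V\big(BZ^{(l)}\Theta_2^{(l)}\big).\tag{1}$$

The entries $A_{ev}$ and $B_{ve}$ are positive when $v\in e$ and zero otherwise. Shared incidence means that $A_{ev}/B_{ve}$ is a function of $e$ times a function of $v$. We do not assume it.

The operator $P=BA$ is irreducible with positive diagonal. Let $\lambda_1$ be its spectral radius and $\psi,\ell$ its positive right and left eigenvectors, with $\ell^\top\psi=1$. The operator-relative energy is

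$$\mathcal E_P(X)=\frac12\sum_{i,j}\frac{\ell_iP_{ij}\psi_j}{\lambda_1}\Big\|\frac{x_i}{\psi_i}-\frac{x_j}{\psi_j}\Big\|^2.\tag{2}$$

**Filters.** A *filter* is a real power series $p$ with radius of convergence greater than one. It acts by $X\mapsto p(P/\lambda_1)X$. Plain propagation corresponds to $z^L$. For $0<\alpha<1$ and $\lambda_1\le1$, the initial-residual iteration $X^{(l+1)}=(1-\alpha)PX^{(l)}+\alpha X^{(0)}$ converges to

$$X^\star=\alpha\big(I-(1-\alpha)P\big)^{-1}X^{(0)}.$$

When $\lambda_1=1$, its filter is $p_\alpha(z)=\alpha/(1-(1-\alpha)z)$.

**Berge cycles.** A *Berge cycle* of length $k\ge2$ consists of distinct nodes $v_i$ and distinct hyperedges $e_i$, $i\in\mathbb Z_k$, with $v_i,v_{i+1}\in e_i$. If there is none, the incidence graph is a tree. The ratios $A_{ev}/B_{ve}$ can then be factored one incidence at a time, so shared incidence is automatic. We therefore assume that a Berge cycle exists and write $c\ge2$ for the largest length.

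**A motivating example.** Take a cycle on four nodes. Let nodes $1$ and $3$ copy their successors, and let nodes $0$ and $2$ move only a fraction $\delta$ toward theirs. All four edges then have equal weight in (2). One step sends $(0,1,2,1)$ to $(\delta,2,2-\delta,0)$. As $\delta\to0$, the sum of squared differences goes from $4$ to $8$. Averaging has compressed two ramps into two jumps. The effect persists when the zero weights are made slightly positive.

## 4 Main Results

The proofs are given in Appendix A.

**Definition 4.1 (Amplification).** The *amplification* of a filter $p$ on $\mathcal H$ is

$$\Gamma_{\mathcal H}(p)=\sup\frac{\mathcal E_P\big(p(P/\lambda_1)X\big)}{\mathcal E_P(X)}.$$

The supremum ranges over all pairs $(A,B)$ on $\mathcal H$ and all $X$ with positive energy.

Define an operator $M$ on square-summable sequences by

$$M(g_0,g_1,g_2,g_3,\dots)=(g_0+g_1,\,g_2,\,g_3,\dots).$$

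Let $M_k$ be its restriction to sequences supported on the first $k$ coordinates. This operator is extremal for all filters at once.

**Theorem 4.2.** *For every hypergraph $\mathcal H$ and every filter $p$,*

$$\|p(M_{\lfloor c/2\rfloor})\|^2\le\Gamma_{\mathcal H}(p)\le\|p(M)\|^2.$$

*In particular, $\Gamma_{\mathcal H}(p)\to\|p(M)\|^2$ along every sequence of hypergraphs with $c\to\infty$.*

Computing these norms extends the linear estimates of Anonymous (2026) to all aggregation weights.

**Corollary 4.3.** *Every pair $(A,B)$ with $\lambda_1\le1$ satisfies $\mathcal E_P(P^LX)\le(L+1)\,\mathcal E_P(X)$ and*

$$\Big(\frac{\alpha}{2-\alpha}\Big)^2\mathcal E_P(X^{(0)})\le\mathcal E_P(X^\star)\le\frac{1+\alpha}{2\alpha}\,\mathcal E_P(X^{(0)}).$$

*All three constants are optimal. The first is optimal on each hypergraph with $c\ge2L+2$, and the residual floor is optimal on each hypergraph with an even Berge cycle.*

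Thus the residual floor survives with a loss of less than a factor four, while the ceiling does not. At $\alpha=0.1$, the limiting energy can approach $5.5$ times the initial energy.

Theorem 4.2 shows that long cycles permit amplification. The converse is harder, because a hypergraph with only short cycles can still have arbitrarily long paths. The following inequality controls motion along those paths.

**Proposition 4.4.** *Let $(Y_t)$ be a stationary irreducible Markov chain on a finite directed multigraph in which every simple directed cycle has at most $\kappa$ arcs. Declare a nonempty set of self-loops to be marked, and let $\tau$ be the first $t\ge1$ at which the step from $Y_t$ to $Y_{t+1}$ is marked. For every pseudometric $d$ on the states,*

$$\mathbb E\big[d(Y_0,Y_\tau)^2;\ \text{the step from }Y_0\text{ to }Y_1\text{ is marked}\big]\le54\,\kappa\;\mathbb E\,d(Y_0,Y_1)^2.$$

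Treating each restart as a mark determines the residual amplification of every hypergraph up to absolute constants.

**Theorem 4.5.** *For every $\mathcal H$ and every $0<\alpha<1$,*

$$\tfrac19\min\{c,1/\alpha\}\le\Gamma_{\mathcal H}(p_\alpha)\le108\min\{c,1/\alpha\}.$$

The same parameter controls plain propagation uniformly in depth.

**Theorem 4.6.** *There is an absolute constant $C$ such that, for every $\mathcal H$ and every $L\ge1$,*

$$\min\{L+1,\lfloor c/2\rfloor\}\le\Gamma_{\mathcal H}(z^L)\le\min\{L+1,\ n-1,\ C\,c\log^2c\}.$$

When $\mathcal H$ has a Berge cycle through a constant fraction of its nodes, these bounds match up to a constant at every depth.

The extremal examples use very uneven weights. Linear growth does not require them: an arbitrarily small departure from mean aggregation, in one stage only, is enough.

**Proposition 4.7.** *Let $0<\eta<1/2$ and $\eta^2L\ge16$. On a sufficiently long cycle graph, there are row-stochastic $A,B$ with nonzero entries $A_{ev}=\frac12\pm\eta$ and $B_{ve}=\frac12$, and features $X$, such that*

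$$\mathcal E_P(P^LX)\ge\frac{\eta^2L}{22}\,\mathcal E_P(X)>0.$$

We finally return to the full layer (1), with the activations allowed by Anonymous (2026). These activations cannot increase (2). Nevertheless, they change the order of growth.

**Theorem 4.8.** *Let $\phi_V,\phi_E$ be 1-Lipschitz row maps, positively homogeneous unless $\psi$, respectively $A\psi$, is constant. If $\lambda_1\|\Theta_1^{(l)}\|_2\|\Theta_2^{(l)}\|_2\le1$ for all $l$, then*

$$\mathcal E_P(X^{(L)})\le(2L+1)^2\,\mathcal E_P(X^{(0)}).$$

*For every $L\ge1$, some such network with ReLU activations on a 3-uniform hypergraph has*

$$\mathcal E_P(X^{(L)})\ge\frac{L^2}{3072}\,\mathcal E_P(X^{(0)})>0.$$

In the construction, propagation creates a jump at each layer. ReLU rectifies part of it into a signal that later averaging preserves, so the contributions of all layers accumulate.

## 5 Discussion and Future Work

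Shared incidence is not needed for the operator-relative energy to identify collapse, or for initial residuals to prevent it. Without that assumption, however, a rising energy curve is not evidence against over-smoothing. The normalized operator $P/\lambda_1$ never increases the weighted distance to the collapse subspace, even while it multiplies the energy by nearly $L+1$.

Three limitations remain. First, Theorem 4.6 leaves a factor $\log^2c$, and we do not know whether any logarithm is necessary. Second, the ReLU construction has exponentially many nodes in $L$, and we have no nonlinear bound in terms of $c$. Third, the results are worst-case statements about fixed aggregation weights. We report no experiments and make no claim about how much amplification training produces.

## Appendix

## A Proofs of the Main Results

We prove the results in the order stated, using the following normalization. Put $\Psi=\operatorname{diag}(\psi)$, $\Psi_E=\operatorname{diag}(A\psi)$, and

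$$\hat A=\Psi_E^{-1}A\Psi,\qquad \hat B=\lambda_1^{-1}\Psi^{-1}B\Psi_E,\qquad Q=\hat B\hat A.$$

These matrices are row-stochastic, and $Q$ is primitive with stationary law $\mu_i=\ell_i\psi_i$. Write $\nu=\mu\hat B$. Inner products and norms of feature matrices are taken in $L^2(\mu)$, where $Q$ is a contraction. In the coordinates $F=\Psi^{-1}X$, the operator $P/\lambda_1$ becomes $Q$ and the energy becomes

$$\mathcal E(F)=\langle F,(I-Q)F\rangle=\tfrac12\sum_{i,j}\mu_iQ_{ij}\|F_i-F_j\|^2.$$

Its square root is a seminorm. We write $r=1-\alpha$ throughout.

### Proof of Theorem 4.2

*Upper bound.* Since

$$M^Lg=(g_0+\dots+g_L,\ g_{L+1},\ g_{L+2},\dots),\tag{3}$$

we have $\|M^L\|^2=L+1$, so $p(M)$ is defined. Let $D=(I-Q^*Q)^{1/2}$ and set

$$JF=\big(DF,\ D(Q-I)F,\ DQ(Q-I)F,\ DQ^2(Q-I)F,\dots\big).$$

If $G$ has mean zero, then $Q^jG\to0$, and telescoping gives $\sum_j\|DQ^jG\|^2=\|G\|^2$. Taking $G=(Q-I)F$ yields

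$$\|JF\|^2=\|F\|^2-\|QF\|^2+\|F-QF\|^2=2\mathcal E(F).$$

Comparing entries gives $JQ=(M\otimes I)J$. Hence $Jp(Q)=(p(M)\otimes I)J$, which proves the bound.

*Lower bound.* Fix a Berge cycle $(v_i,e_i)_{i\in\mathbb Z_c}$ and let $k=\lfloor c/2\rfloor$. Put $\rho_0=\rho_k=\delta\in(0,1]$ and $\rho_i=1$ otherwise. Define stochastic matrices by

$$B_{v_ie_i}=1,\qquad A_{e_iv_{i+1}}=\rho_i,\qquad A_{e_iv_i}=1-\rho_i.$$

Every other node or hyperedge puts weight one on an incidence-graph neighbor closer to the cycle.

The resulting chain has a unique stationary law. It is supported on the cycle, with $\mu_{v_i}\propto1/\rho_i$. Its energy is therefore proportional to $\sum_i(f_{v_{i+1}}-f_{v_i})^2$. Mixing each row with a small multiple of the uniform distribution on its incidences makes all required entries positive. The stationary laws converge as this perturbation vanishes, by uniqueness. So every energy ratio of the unperturbed chain is at most $\Gamma_{\mathcal H}(p)$.

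Given nonzero $g\in\mathbb R^k$, choose $f$ with increments $g$ on the arc from $v_0$ to $v_k$. On the other arc use the increments $-g$, followed by a zero if $c$ is odd. The ratio of sums of squared increments is continuous at $\delta=0$. At that value, propagation fixes $f_{v_0}$ and $f_{v_k}$, and every other cycle node copies its successor. It therefore acts as $M$ on the increments of each arc, and the ratio tends to $\|p(M)g\|^2/\|g\|^2$.

The last assertion follows from density of finitely supported sequences. ∎

### Proof of Corollary 4.3

Equation (3) gives $\|M_k^L\|^2=\min\{L+1,k\}$. This proves the claims about powers.

For the residual filter, $M^*m=(m_0,m_0,m_1,\dots)$, so

$$\begin{aligned}\|(I-rM^*)m\|^2&=(1+r^2)\|m\|^2-(1-\alpha^2)m_0^2-2r\sum_jm_jm_{j+1}\\&=\frac{2\alpha^3}{1+\alpha}\|m\|^2+(1-\alpha^2)\sum_j\Big(m_{j+1}-\frac{m_j}{1+\alpha}\Big)^2.\end{aligned}$$

The last sum vanishes for $m_j=(1+\alpha)^{-j}$. Hence $\|p_\alpha(M)\|^2=(1+\alpha)/(2\alpha)$, and Theorem 4.2 gives the ceiling and its optimality.

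The first line gives $\|I-rM\|\le2-\alpha$. Applying Theorem 4.2 to the polynomial $1/p_\alpha$ gives the floor. On an even Berge cycle, use the preceding construction with $\delta=1$ and alternating features. Then $Qf=-f$ on the cycle, so the ratio is $p_\alpha(-1)^2=\alpha^2/(2-\alpha)^2$.

If $\lambda_1<1$, put $\alpha'=1-r\lambda_1\ge\alpha$. Then $X^\star=(\alpha/\alpha')\,p_{\alpha'}(P/\lambda_1)X^{(0)}$, and the bounds for $\alpha'$ imply those for $\alpha$. ∎

### Proof of Proposition 4.4

The *rate* of a sum along the trajectory is its long-run average per step. Call a marked step a *mark*. By the ergodic theorem, the left side of the claim is the rate $W$ of squared distances between consecutive marks.

*Nested loops.* An $(x,S)$-*loop* is a path from its base $x$ back to $x$ that avoids the set $S$ and visits $x$ only at its ends. Such a loop factors uniquely as

$$\gamma_0\,\Lambda_1\,\gamma_1\cdots\Lambda_q\,\gamma_q.$$

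Here the arcs $\gamma_0,\dots,\gamma_q$ form a simple cycle $x,x_1,\dots,x_q,x$. Each $\Lambda_j$ is a possibly empty string of $(x_j,S\cup\{x,x_1,\dots,x_{j-1}\})$-loops. To obtain the factorization, cut at the last visit to $x_1$, then at the last visit to the next state $x_2$, and so on. A single self-loop is the case $q=0$.

The loops in the strings are the *children* of the loop. Its *type* $\theta$ consists of $S$ and the based cycle. Fix a state $o$, split the trajectory into $(o,\varnothing)$-loops, and factor recursively. There are finitely many types, the nesting depth is bounded, and every step belongs to the cycle of exactly one loop.

Path probabilities multiply under concatenation. Consequently, given a loop's type, its strings are independent. Each string consists of a geometric number of independent, identically distributed loops, and the law of a child given its type does not depend on its surroundings.

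Let $N_\theta$ be the rate of loops of type $\theta$, and let $\delta_\theta$ be the total $d$-length of its cycle. Cauchy–Schwarz gives

$$\Sigma:=\sum_\theta N_\theta\delta_\theta^2\le\kappa\,\mathbb E\,d(Y_0,Y_1)^2.\tag{4}$$

*Splitting a displacement.* Call a loop *marked* if it contains a mark. For a mark $m$, let $s^+(m)$ be the sum of $\delta$ over the loops whose first mark is $m$. Define $s^-(m)$ in the same way using last marks, and let $U^\pm$ be the rates of $\sum_m s^\pm(m)^2$.

For consecutive marks $m,m'$, take the outermost loop containing $m$ but not $m'$, and the outermost loop containing $m'$ but not $m$. Let $b,b'$ be their bases. Then

$$d(m,m')\le s^-(m)+d(b,b')+s^+(m').$$

Either both loops are at the top level, so that $b=b'=o$, or they are consecutive marked children of one parent. The bases of a parent's children advance along its cycle. The terms $d(b,b')$ belonging to a parent of type $\theta$ therefore sum to at most $\delta_\theta$, and their squares sum to at most $\delta_\theta^2$. Minkowski's inequality gives

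$$\sqrt W\le\sqrt{U^-}+\sqrt\Sigma+\sqrt{U^+}.\tag{5}$$

*An identity for $U^+$.* For a marked loop $\omega$, let $s(\omega)$ be the sum of $\delta$ over the loops strictly inside $\omega$ that contain its first mark. Restrict attention to types with $k_\theta=\mathbb P_\theta(\text{marked})>0$, and put

$$a_\theta=\mathbb E_\theta[s;\text{marked}],\qquad \varphi_\theta=\delta_\theta+a_\theta/k_\theta.$$

The quantity $s^+(m)^2$ is the telescoping sum of $(\delta+s)^2-s^2$ over the loops with first mark $m$. Hence

$$U^+=\sum_\theta N_\theta\big(k_\theta\delta_\theta^2+2\delta_\theta a_\theta\big)=\sum_\theta N_\theta\big(k_\theta\varphi_\theta^2-a_\theta^2/k_\theta\big).\tag{6}$$

Let $\beta_\theta$ be the expected sum of $\varphi^2$ over the marked children of a loop of type $\theta$. Every loop has at most one parent, so

$$\sum_\theta N_\theta k_\theta\varphi_\theta^2\ge\sum_\theta N_\theta\beta_\theta.\tag{7}$$

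*A gain at each type.* We claim that

$$\beta_\theta\ge a_\theta^2/k_\theta+a_\theta^2/2.\tag{8}$$

For a self-loop both sides vanish. Any other loop is marked exactly when one of its children is.

A thinned geometric variable is geometric. The number of marked children in $\Lambda_j$ is therefore geometric on $\{0,1,\dots\}$, say with mean $n_j$, and these children are independent and identically distributed. Let $y_j$ be their mean value of $\varphi$, and put $\zeta_j=\prod_{i\le j}(1+n_i)^{-1}$. The first marked child lies in $\Lambda_j$ with probability $\zeta_{j-1}-\zeta_j=n_j\zeta_j$. Thus

$$k_\theta=1-\zeta_q,\qquad a_\theta=\sum_jn_j\zeta_jy_j,\qquad \beta_\theta\ge\sum_jn_jy_j^2.$$

By Cauchy–Schwarz,

$$a_\theta^2\le\beta_\theta\sum_j(\zeta_{j-1}-\zeta_j)\zeta_j\le\frac{\beta_\theta}2\sum_j(\zeta_{j-1}^2-\zeta_j^2)=\beta_\theta k_\theta\Big(1-\frac{k_\theta}2\Big),$$

which implies (8).

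*Conclusion.* Equations (6)–(8) give $\sum_\theta N_\theta a_\theta^2\le2U^+$. The first expression in (6) then gives $U^+\le\Sigma+2\sqrt{2\Sigma U^+}$. Since $U^+$ is finite,

$$\sqrt{U^+}\le(\sqrt2+\sqrt3)\sqrt\Sigma.$$

Reading the children of every loop in reverse order proves the same bound for $U^-$. By (5), $W\le(1+2\sqrt2+2\sqrt3)^2\,\Sigma\le54\,\Sigma$, and (4) completes the proof. ∎

### Proof of Theorem 4.5

*Upper bound.* Run the following chain on nodes and hyperedges. From a node $v$, take a marked self-loop with probability $\alpha$, and move to $e$ with probability $r\hat B_{ve}$. From $e$, move to $v$ with probability $\hat A_{ev}$. The stationary law is proportional to $(\mu,r\nu)$, and simple cycles have at most $2c$ arcs. The positions of successive marks have transition matrix

$$R_t=\alpha(I-rQ)^{-1}=\big(I+t(I-Q)\big)^{-1},\qquad t=r/\alpha.$$

Extend $F$ to hyperedges by $F_e=(\hat AF)_e$, and let $d(x,y)=\|F_x-F_y\|$. Given a hyperedge, the next node is independent of the previous one and has mean feature $F_e$. Hence

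$$\sum_{v,e}\big(\mu_v\hat B_{ve}+\nu_e\hat A_{ev}\big)\|F_v-F_e\|^2=2\mathcal E(F).$$

Proposition 4.4 now reads $2\alpha\langle F,(I-R_t)F\rangle\le108c\cdot2r\,\mathcal E(F)$. Using $(I-Q)R_t=t^{-1}(I-R_t)$, we obtain for every $t>0$

$$\mathcal E(R_tF)+t^{-1}\|(I-R_t)F\|^2=t^{-1}\langle F,(I-R_t)F\rangle\le108\,c\,\mathcal E(F).\tag{9}$$

Corollary 4.3 supplies the bound $1/\alpha$.

*Lower bound.* By (3), the first row of $p_\alpha(M_k)$ is $(1,r,\dots,r^{k-1})$. With $k=\lfloor c/2\rfloor\ge c/3$, Theorem 4.2 gives

$$\Gamma_{\mathcal H}(p_\alpha)\ge\frac{1-r^{2k}}{1-r^2}\ge\frac{1-e^{-2\alpha k}}{2\alpha}\ge\frac k{1+2\alpha k}\ge\tfrac19\min\{c,1/\alpha\}.\qquad∎$$

### Proof of Theorem 4.6

The lower bound and the bound $L+1$ follow from Theorem 4.2 and (3).

*The bound $n-1$.* Let $S$ be a set of nodes and $u=Q^L\mathbf 1_S$, so that $0\le u\le1$. The function $(I-Q)\mathbf 1_S$ has mean zero, is nonnegative on $S$, and is nonpositive elsewhere. Since $Q$ contracts $L^1(\mu)$,

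$$\mathcal E(u)=\big\langle u-\tfrac12,\ Q^L(I-Q)\mathbf 1_S\big\rangle\le\tfrac12\|(I-Q)\mathbf 1_S\|_{L^1(\mu)}=\mathcal E(\mathbf 1_S).$$

Write a column of $F$ as $f=\min f+\sum_{k=1}^{n-1}h_k\mathbf 1_{S_k}$, with $h_k\ge0$ and nested sets $S_k$. The triangle inequality and Cauchy–Schwarz give

$$\mathcal E(Q^Lf)\le(n-1)\sum_kh_k^2\,\mathcal E(\mathbf 1_{S_k})\le(n-1)\,\mathcal E(f).$$

The last step holds because increments of nested indicators never have opposite signs.

*The numerical range.* The arc weights $w_{ve}=\mu_v\hat B_{ve}$ and $w_{ev}=\nu_e\hat A_{ev}$ form a circulation. It is a nonnegative combination of simple cycles of lengths $2k\le2c$. For complex $f$, extended to hyperedges by $\hat Af$,

$$\langle f,(I-Q)f\rangle=\sum_{x,y}w_{xy}\overline{f_x}(f_x-f_y).$$

By Fourier expansion, each cycle contributes a nonnegative combination of the numbers $1-e^{i\pi j/k}$. Each of these has modulus at most $1/\sin(\pi/2k)\le c$ times its real part. Thus every $z$ in the numerical range of $Q$ satisfies $|z|\le1$ and the sector condition $|1-z|\le c\operatorname{Re}(1-z)$.

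We use the theorem of Crouzeix & Palencia (2017). If a rational function $g$ has no pole in the numerical range of a matrix $T$, then $\|g(T)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that range. Apply it to

$$\gamma_t=\|Q^LR_t(I-R_t)\|.$$

With $x=|1-z|$, the corresponding function has modulus at most $|z|^Ltx/(1+t^2x^2)$. For $x>1/c$, this is at most $\min\{2t,\frac12,c/t\}$. For $x\le1/c$, the sector condition gives $|z|^2\le1-x/c$, so the modulus is at most $\min\{\frac12,\,txe^{-Lx/2c}\}\le\min\{\frac12,ct/L\}$. Integrating the sum of the two bounds gives

$$\int_0^L\gamma_t\,\frac{dt}t\le(1+\sqrt2)\big(\tfrac32+\log4c\big).\tag{10}$$

*Reconstruction from residual filters.* Let $b=\sqrt{108c\,\mathcal E(F)}$. By (9), $\mathcal E(R_tF)\le b^2$ and $\|(I-R_t)F\|\le b\sqrt t$. Moreover, every $G$ satisfies

$$\mathcal E(R_tG)=t^{-1}\langle R_tG,G-R_tG\rangle\le\|G\|^2/(4t).\tag{11}$$

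Since $t\,\frac d{dt}R_t=-R_t(I-R_t)$ and $R_0=I$,

$$Q^LF=Q^L(3R_L^2-2R_L^3)F+6\int_0^LR_t\,\big[Q^LR_t(I-R_t)\big]\,(I-R_t)F\,\frac{dt}t.$$

By (11), the integral term has energy seminorm at most $3b\int_0^L\gamma_t\,dt/t$.

The first term equals $R_LF+R_LG$, where

$$G=2Q^LR_L(I-R_L)F+(Q^L-I)R_LF-(I-R_L)F.$$

We have $\|(Q^L-I)R_LF\|\le L\|(I-Q)R_LF\|=\|(I-R_L)F\|$. Thus $\|G\|\le4b\sqrt L$, and by (11) the first term has energy seminorm at most $3b$. Together with (10), this gives $\mathcal E(Q^LF)\le C\,c\log^2c\;\mathcal E(F)$. ∎

### Proof of Proposition 4.7

*The operator.* Set $j=\lceil1/\eta\rceil$, $m=j+\lceil\eta L\rceil$, and $k=L+j+1$. On $\mathbb Z_N$, let the hyperedge $\{i,i+1\}$ give weight $\frac12+\eta$ to $i$ when $-k\le i<0$, and to $i+1$ otherwise. The walk $Q$ crosses each edge toward its favored endpoint with probability $\frac14+\frac\eta2$, and in the other direction with probability $\frac14-\frac\eta2$.

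Let $q=(1+2\eta)/(1-2\eta)\ge e^{4\eta}$ and $\epsilon=2(q^k-1)/(q^{N-k}-q^k)$. Define

$$\mu_i=1+\epsilon q^i\quad(0\le i\le N-k),\qquad \mu_{-i}=(2+\epsilon)q^i-1\quad(0\le i\le k).$$

The formulas agree where they overlap and give net flow $\eta$ across every edge. So $\mu$ is stationary, and its normalization does not affect energy ratios. For large $N$, we have $\mu\ge1$ everywhere and $\mu\le2$ on $[0,2m]$.

*The features.* Take $f_i=(m-|i-m|)_+$, so that $\mathcal E(f)\le m$, and let $u=Q^Lf$. From $j$ or $-j$, the walk reaches $0$ within $L$ steps with probability at most $q^{-j}\le e^{-4}$. Until then, the walk from $j$ agrees with a free walk whose steps have mean $\eta$ and variance at most $\frac12$. Hence

$$u_j\ge m-1-\sqrt{L/2}-me^{-4},\qquad u_{-j}\le me^{-4}.$$

The assumption $\eta^2L\ge16$ gives $m\ge\max\{32,4\sqrt L\}$, so $u_j-u_{-j}\ge3m/4$. Cauchy–Schwarz on the $2j$ intervening edges gives $\mathcal E(u)\ge9m^2/(128j)$. Since $m\ge\eta L$ and $j\le3/(2\eta)$, the energy ratio is at least $3\eta^2L/64\ge\eta^2L/22$. ∎

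### Proof of Theorem 4.8

*Upper bound.* In normalized coordinates, a layer has the form $F\mapsto g_V(\hat B\,g_E(\hat AF))$. Here $g_E,g_V$ are row maps whose Lipschitz constants have product at most one. Let $\Phi$ be the composition of these row maps over $L$ layers. Induction over the stages shows that, for every vector $x$,

$$\|F_v^{(L)}-\Phi(x)\|\le\sum_u(Q^L)_{vu}\|F_u^{(0)}-x\|.$$

Let $v_0,v_1,\dots$ be the stationary $Q$-chain, and take $x=F^{(0)}_{v_0}$. Then

$$\|F^{(L)}_{v_0}-F^{(L)}_{v_1}\|\le\mathbb E\big[\|F^{(0)}_{v_L}-F^{(0)}_{v_0}\|\mid v_0\big]+\mathbb E\big[\|F^{(0)}_{v_{L+1}}-F^{(0)}_{v_0}\|\mid v_0,v_1\big].$$

By Jensen's and Minkowski's inequalities, the right side has $L^2$ norm at most $(2L+1)\sqrt{2\mathcal E(F^{(0)})}$. This proves the upper bound.

*The operator.* For the lower bound, let $N=3L+4$ and take the nodes $(t,\xi)\in\mathbb Z_N\times\{\pm1\}^{\mathbb Z_N}$. Let $Q_0$ advance $t$ by one and resample the bit $\xi_{t+1}$ uniformly. This chain is irreducible and doubly stochastic. Associate with each node the hyperedge consisting of that node and its two successors, and set

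$$A=(1-\varepsilon)Q_0+\varepsilon I,\qquad B=(1-\varepsilon)I+\varepsilon Q_0^\top.$$

For $0<\varepsilon<1$, these matrices have the required supports and are doubly stochastic. By continuity, it suffices to prove a strict inequality at $\varepsilon=0$. We take $\Theta_2^{(l)}=I$, so the second stage leaves its nonnegative input unchanged.

*The network.* There are $2N$ working channels $(Z_s\pm Y_s)/\sqrt2$, $s\in\mathbb Z_N$, where

$$Z_s(t,\xi)=z_{t-s},\qquad Y_s(t,\xi)=\xi_s\,y_{t-s}$$

for nonnegative profiles $y,z$ on $\mathbb Z_N$. There are also $L$ storage blocks of $N$ channels each, initially zero. Initially $y_j=z_j=L+1-|j-L|$ for $0\le j\le2L$, and both profiles vanish elsewhere. The initial energy is $2(L+1)$.

After aggregation, the channel map of layer $l$ does three things:

- It replaces $Z_s$ by $\frac12(Z_{s+1}+Z_{s+2})$.
- It writes $\frac12(Z_{s+1}-Z_{s+2})$ into storage block $l$.
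- It keeps $Y$ and the other storage blocks.

By the parallelogram identity, this map has norm one. Before ReLU, the working profiles and the new stored profile are

$$\tilde y_j=y_{j+1}\mathbf 1_{j\ne-1},\qquad \tilde z_j=\tfrac12(z_j+z_{j-1}),\qquad o_j=\tfrac12(z_j-z_{j-1}).$$

Where $\tilde y_j\ge\tilde z_j$, ReLU replaces both by their mean. Elsewhere it leaves them unchanged. After $l\le L$ layers, the working profiles are supported in $[0,2L+l]$. In particular, $z_{-1}=z_{-2}=0$ throughout.

*Growth of the jump.* Define $p^{(0)}_j=j+1$, $p^{(l)}_{-1}=0$, and

$$p^{(l+1)}_j=\tfrac12p^{(l)}_{j+1}+\tfrac14p^{(l)}_j+\tfrac14p^{(l)}_{j-1}\qquad(j\ge0).$$

Each $p^{(l)}$ is nondecreasing in $j$. It follows by induction that $y_j=z_j=p_j^{(l)}$ for $0\le j\le L-l$ after $l$ layers, because $\tilde y_j\ge\tilde z_j$ on this range.

The recursion preserves order, adds $\frac14$ to the sequence $j+1$, and fixes the sequence $1-2^{-j-1}\le1$. Therefore

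$$p^{(l)}_j\ge j+1+\tfrac l4\big(1-2^{-j-1}\big),\qquad\text{so}\qquad p_0^{(l)}\ge1+\tfrac l8.$$

*Conclusion.* Block $l$ receives a profile with $o_{-1}=0$ and $o_0=p_0^{(l)}/2$. After ReLU, its channels are nonnegative functions of $t$ alone. Later layers only translate them in $t$, which preserves their energy. That energy is at least $o_0^2/2\ge(l+8)^2/512$. Summing over the blocks,

$$\mathcal E(F^{(L)})\ge\frac1{512}\sum_{l=0}^{L-1}(l+8)^2>\frac{L^2(L+1)}{1536}=\frac{L^2}{3072}\,\mathcal E(F^{(0)}).\qquad∎$$
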